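# The Recursive Laser Method on Coppersmith–Winograd Tensors Stops Short of α = 1/3, but Zeroing Out Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vassilevska Williams, Xu, Xu and Zhou used the laser method with complete split distributions to prove $\alpha\ge 0.321334$ for the dual exponent of matrix multiplication. We show that their method cannot prove
$$\alpha\ge 0.333$$
from any Coppersmith–Winograd tensor $\mathrm{CW}_q$ with $q\ge1$, at any recursion depth. The previous barrier, valid for arbitrary degenerations, was $0.625$.

We then cross this barrier with a hashing method that only zeroes out blocks in a power of $\mathrm{CW}_q$. It proves
$$\alpha\ge0.334\ \text{ from }\mathrm{CW}_6\qquad\text{and}\qquad \omega\le2.354\ \text{ from }\mathrm{CW}_5 .$$
Earlier laser method bounds on $\omega$ exceed $2.371$. For $q\ge8$ our method is optimal for $\alpha$: the best bound provable by zeroing out blocks is exactly $2\ln(q+2)/(q\ln q)$. These results concern the power of the laser method. They do not improve the bounds $\omega\le9/4$ and $\alpha\ge1/2$ recently obtained by other means.

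## 1 Introduction

Let $\omega(1,\kappa,1)$ be the exponent of multiplying an $n\times n^\kappa$ matrix by an $n^\kappa\times n$ matrix. Write $\omega=\omega(1,1,1)$, and let $\alpha$ be the largest $\kappa$ with $\omega(1,\kappa,1)=2$.

For over thirty years, the best bounds on these numbers came from the laser method applied to the tensors $\mathrm{CW}_q$ [CW90]. The bound on $\alpha$ rose from $0.29462$ [Cop97] to $0.30298$ [LG12] and $0.31389$ [LU18]. Vassilevska Williams, Xu, Xu and Zhou [VXXZ24] reached $0.321334$ by combining the asymmetric hashing of [DWZ23] with complete split distributions. The bound on $\omega$ went from $2.3755$ to just below $2.3712$ [ADV+25, DEK+26, Zad26].

In 2026, OpenAI proved $\alpha>0.465$ using auxiliary group tensors [Ope26b], and $\omega\le9/4$ using polynomial multiplication [Ope26a]. The latter approach also gives $\alpha\ge1/2$ [Uzn26, ABZ26].

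This leaves open how far the laser method itself can go. The work [VXXZ24] analyzes only the fourth power of $\mathrm{CW}_5$, pays a hashing penalty, and shares variable blocks in only one dimension at a time. Each restriction might hide a large gain in $\alpha$, since the known barrier for $\mathrm{CW}_q$ is as high as $0.625$ [CLLZ20]. For $\omega$, Ambainis, Filmus and Le Gall [AFL15] showed that zeroing out blocks in powers of $\mathrm{CW}_5$ cannot beat $2.3078$. They call this model the *laser method with merging*, and [VXXZ24] asks how close the laser method can come to its limit.

### 1.1 Our Results

Our first result places the bound of [VXXZ24] within $0.012$ of the limit of its method.

**Theorem 1.1.** *For every $q\ge1$, dyadic analyses of $\mathrm{CW}_q$ (Definition 4.1) cannot certify $\alpha\ge0.333$. In particular, the method of [VXXZ24] applied to $\mathrm{CW}_q$ cannot prove $\alpha\ge0.333$, even in the limit of unboundedly many levels.*

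A dyadic analysis is credited with as many matrix products as a count of variables allows. So the barrier would survive removing the hashing penalty and sharing blocks in all three dimensions.

Our second result shows that zeroing out is strictly stronger than the recursive method.

**Theorem 1.2.** *Zeroing out blocks in powers of $\mathrm{CW}_6$ proves $\alpha\ge0.334$. Zeroing out blocks in powers of $\mathrm{CW}_5$ proves $\omega\le2.354$.*

The second bound closes more than a quarter of the gap between $2.371$ and $2.3078$. For large $q$ we determine the limit for $\alpha$ exactly.

**Theorem 1.3.** *For every $q\ge8$, the largest $\kappa$ for which zeroing out blocks in powers of $\mathrm{CW}_q$ proves $\alpha\ge\kappa$ is*
$$\frac{2\ln(q+2)}{q\ln q}.$$

We know of no earlier exact evaluation of the laser method with merging. We do not determine its limit for $\alpha$ when $q\le7$, or its limit for $\omega$.

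## 2 Technical Overview

### 2.1 Overview of Previous Work

The laser method zeroes out blocks of variables in $\mathrm{CW}_q^{\otimes N}$ until a direct sum of matrix products remains. As explained in [AFL15], higher powers help because of *merging*: inner products that share their single $Z$-variable, and no other variable, add up to a longer inner product.

The recursive analyses cut the $N$ positions into chunks whose length is a power of two. They halve each chunk until one of the three indices vanishes on it. All merging therefore happens inside dyadic intervals.

### 2.2 Our Approach

**The barrier.** To bound $\alpha$, one must use all $Z$-variables up to a subexponential factor. A typical one has index $0$ at a $1/(q+2)$ fraction of the positions, and the inner matrix dimension comes only from these positions. They are scattered, so dyadic merging barely enlarges that dimension.

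Merging in the other two dimensions requires long zero intervals in the $X$- or $Y$-indices, and few variables have many such intervals. We refine the variable count of [AFL15] by a weighted count on the dyadic tree, which handles all levels together.

**The construction.** We merge across all positions where the $Z$-index vanishes. Salem–Spencer hashing prevents this, because it sends the $X$-blocks to be merged to different buckets. We instead assign buckets by the $Z$-index alone.

The $X$- and $Y$-variables must then learn the bucket from another source. They read it from a second tensor factor, a *fan*, whose pieces have disjoint $X$- and $Y$-variables. After hashing, the triples over each $Z$-block again form a fan. We merge some of its pieces and use the result to hash the next batch of positions. Only the first fan has to be paid for.

**Earlier ideas.** Fans are called partial direct sums in [ABZ26]. Our hashing uses a sphere and its tangent hyperplanes, as do the label separation lemma of [Ope26b] and the skew corner-free sets of [Bek24]. This geometry goes back to Behrend [Beh46]. In [Ope26b] it is applied to an auxiliary group tensor. Here the index sequences of $\mathrm{CW}_q^{\otimes N}$ replace the group, and the leftover fan is recycled. Passing labels between batches resembles block Markov coding [CE79].

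## 3 Preliminaries

Logarithms and entropies are natural. Throughout, $D=q+2$ and $L=\ln q$. We use *Gibbs' inequality*: if $U$ takes values in a finite set on which $f>0$, then
$$H(U)+\mathbb E\ln f(U)\le\ln\sum_u f(u).$$

### 3.1 Tensors and Blocks

Write $\langle A,B,C\rangle=\sum_{i\le A,\,j\le B,\,k\le C}x_{ij}y_{jk}z_{ki}$. The tensor
$$\mathrm{CW}_q=x_0y_0z_{q+1}+x_0y_{q+1}z_0+x_{q+1}y_0z_0+\sum_{i=1}^q(x_0y_iz_i+x_iy_0z_i+x_iy_iz_0)$$
has border rank $D$ [CW90]. Give $x_0$ the *index* $0$, give $x_1,\dots,x_q$ index $1$, and give $x_{q+1}$ index $2$. Do the same for $y$ and $z$.

A variable of $\mathrm{CW}_q^{\otimes N}$ has an index word in $\{0,1,2\}^N$. The variables on one side with a given word form a *block*. Three blocks whose words sum to $(2,\dots,2)$ form a *block triple*, which is a matrix multiplication tensor.

The *constituent tensor* $T_{ijk}$ of $\mathrm{CW}_q^{\otimes n}$, for $i+j+k=2n$, consists of the terms whose three words have sums $i,j,k$. The tensors $T_{i0k}$, $T_{ij0}$ and $T_{0jk}$ have the forms $\langle A,1,1\rangle$, $\langle1,B,1\rangle$ and $\langle1,1,C\rangle$.

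### 3.2 Zeroing Out

In this paper a *zeroing out* always removes whole blocks. We ignore variables that occur in no term.

**Definition 3.1.** Zeroing out *proves* $\omega(1,\kappa,1)\le\omega'$ if, for a sequence of $N\to\infty$, the tensor $\mathrm{CW}_q^{\otimes N}$ zeroes out to a direct sum of $t$ copies of some $\langle A,B,C\rangle$ with
$$t\cdot\min\{A,B^{1/\kappa},C\}^{\omega'}\ge D^{N-o(N)}.$$
For $\omega'=2$ we say that it proves $\alpha\ge\kappa$.

This is the criterion supplied by the asymptotic sum inequality [Sch81]. It is also the one used in [VXXZ24, Section 8].

## 4 The Barrier

### 4.1 Dyadic Analyses

Let $n$ be a power of two. The *dyadic intervals* are obtained from $[n]$ by repeated halving. Those of length two are *pairs*.

**Definition 4.1.** A *dyadic analysis* consists of a random term $(X,Y,Z)$ of $\mathrm{CW}_q^{\otimes n}$ and a finitely valued random variable $\Pi$, with two properties.

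1. Each value of $\Pi$ specifies a partition of $[n]$ into dyadic intervals, and for each interval a constituent tensor $T_{ijk}$ with $ijk=0$.
2. Given $\Pi$, the restrictions of the term to these intervals are independent, and each is a term of the specified tensor.

Let $a,b,c$ be the sums of the conditional entropies of these restrictions over the intervals with $j=0$, $k=0$, $i=0$ respectively, averaged over $\Pi$. Let
$$g=\min\{I(X;\Pi),I(Y;\Pi),I(Z;\Pi)\}.$$
A sequence of analyses *certifies* $\alpha\ge\kappa$ if $\liminf\,(g+2\min\{a,b/\kappa,c\})/n\ge\ln D$.

Here $a,b,c$ are the logarithmic matrix dimensions per chunk of $n$ positions, and $g$ is the logarithmic number of products. We have $H(X\mid\Pi)=a+b$, and similarly for $Y$ and $Z$. Hence
$$g+a+b\le H(X),\qquad g+b+c\le H(Y),\qquad g+a+c\le H(Z).\tag{1}$$

**Lemma 4.2.** *For every feasible choice of parameters in [VXXZ24], there is a dyadic analysis with the same logarithmic matrix dimensions and at least as large a logarithmic number of products.*

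*Proof.* The parameters of [VXXZ24, Propositions 5.1 and 6.2] define the following process.

1. Choose a region, and then a constituent tensor for $[n]$, with the prescribed probabilities.
2. While an interval carries a constituent tensor with three positive indices, choose a region for it and then a split into constituent tensors on its two halves.
3. On each final interval, choose a block triple from its complete split distribution, and then a uniform term of that triple.

Let $\Pi$ record the choices in steps 1 and 2. This is a dyadic analysis, and $a,b,c$ are the dimensions in [VXXZ24, Theorem 6.1].

The feasibility constraints require each complete split distribution to be the corresponding mixture of products of those of its halves. By induction, given the choices that created an interval, the word of $U\in\{X,Y,Z\}$ on it has its prescribed complete split distribution.

Consider one choice $S$ of a constituent tensor or a split. Condition on all earlier choices, including the region, and let $\beta_U$ be the distribution of the word of $U$ on the current interval. The two propositions attach to this choice, for each $U$, a quantity of one of two forms.

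- The first is the entropy of the $U$-index of $S$, minus a nonnegative penalty. That index is a function of $U$ and also of $S$, so the quantity is at most $I(U;S)$.
- The second is $H(\beta_U)-\lambda_U$. Here $\lambda_U$ is the expected total entropy of the complete split distributions resulting from $S$, after some of them are replaced by their weighted averages. By concavity, $\lambda_U$ is at least the entropy of the word given $S$. So this quantity is also at most $I(U;S)$.

For each level and region, these quantities are summed with the probabilities of the choices as weights, and the minimum over $U$ is taken. The logarithmic number of products is the sum of these minima. By the chain rule it is at most $I(U;\Pi)$ for each $U$. ∎

The formulas of [ADV+25] have the same two forms, so the proof applies to them as well.

To state the main inequality, put $\rho_4=2.5$, $\rho_8=3.02$, and $\rho_k=k+1$ for $k\ge16$. For $v,p\ge0$, let $p_2=p$ and $p_{2k}=\rho_{2k}^vp_k^2$, and define
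$$R(v,p)=\sum_{k=2,4,8,\dots}\frac2k\ln\bigl(1+(\rho_{2k}^v-1)p_k^2\bigr).$$

**Proposition 4.3.** *Let $u,v\ge0$ satisfy $u+6v=4$. Let $\varepsilon,\varepsilon',\sigma,\sigma'>0$ and $\theta=(1+2\varepsilon)^v$ satisfy*
$$\sigma=\varepsilon^{-v}=(\varepsilon')^{-u/2}\ge1,\qquad \sigma'\ge\max\Bigl\{\frac{4^v}{\theta},\ \Bigl(\frac2{1+2\varepsilon'}\Bigr)^u\Bigr\}.$$
*Put $\Xi=3+\theta+2(\sigma+\sigma')q^{-2-u}+\sigma'q^{-4-2u}$, and let $p\ge\theta/\Xi$. If dyadic analyses of $\mathrm{CW}_q$ certify $\alpha\ge0.333$, then*
$$\begin{aligned}\Bigl(4-\frac{2+u}{3000}\Bigr)\ln D\le{}&2\ln\Xi+\frac{2(2+u+q+qv)L}{D}\\&+\frac{u\ln(1+2\varepsilon')+(2q+1)v\ln2-(2q+2)\ln\theta}{D^2}+R(v,p)+\frac{0.82\,u}{D^4}.\end{aligned}\tag{2}$$

We prove this in the next three subsections. Section 8.1 deduces Theorem 1.1.

### 4.2 Consequences of Optimality

Take a sequence of analyses that certifies $\kappa=0.333$. By placing independent copies side by side, we may assume $n\to\infty$. Put $m=\min\{a,b/\kappa,c\}$.

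By (1), $H(Z)\ge n\ln D-o(n)$. Subadditivity and concavity of entropy then give the following fact.

> **(U)** For each fixed power of two $k$, the restriction of $Z$ to a uniformly random dyadic interval of length $k$ converges to the uniform distribution on $D^k$ values.

Also by (1),
$$H(X)+H(Y)\ge2g+2m+2\kappa m\ge2n\ln D-2(1-\kappa)m-o(n).$$
Define $\Sigma=H(X)+H(Y)+ub+v(a+c)$. Since $u+6v=4$, we get
$$\Sigma\ge2n\ln D-(2+u)(\tfrac13-\kappa)m-o(n).$$
Finally $2m\le a+c\le n\ln D$, so
$$\frac2n\,\Sigma\ge\Bigl(4-\frac{2+u}{3000}\Bigr)\ln D-o(1).\tag{3}$$

### 4.3 Bounding the Matrix Dimensions

Let $x,y,z$ be the index words of $X,Y,Z$. Write $z_E$ for the restriction to a dyadic interval $E$, and $|z_E|$ for its sum. On words of length two, define a function that is symmetric under reversal by
$$Q_\varepsilon(00)=Q_\varepsilon(22)=1,\quad Q_\varepsilon(01)=Q_\varepsilon(12)=\tfrac12,\quad Q_\varepsilon(11)=\tfrac1{1+2\varepsilon},\quad Q_\varepsilon(02)=\tfrac{\varepsilon}{1+2\varepsilon}.$$
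It is a probability distribution on the words of each given sum. Put $(\gamma_0,\dots,\gamma_4)=(\frac14,\frac12,1,1,\frac12)$.

**Claim 4.4.** *With sums over dyadic intervals,*
$$b\le\mathbb E\Bigl[L\cdot\#\{t:x_t=y_t=1\}+\sum_{|E|=2,\ z_E=0}\ln\frac1{Q_{\varepsilon'}(x_E)}+\sum_{|E|\ge4,\ z_E=0}\ln(|E|+1)\Bigr],$$
$$a+c\le\mathbb E\Bigl[L\cdot\#\{t:z_t=1\}+\sum_{\substack{|E|=2\\x_E=0\text{ or }y_E=0}}\ln\frac1{\gamma_{|z_E|}Q_\varepsilon(z_E)}+\sum_{|E|\ge4}\bigl(\mathbf 1_{x_E=0}+\mathbf 1_{y_E=0}\bigr)\ln\rho_{|E|}\Bigr].$$

*Proof.* Condition on $\Pi$. An interval of the partition with two zero indices contributes no entropy, so we ignore such intervals.

On an interval with $k=0$, the term is determined by $X$, whose index sum is known. Reveal the sums on dyadic subintervals from the top down. Halving $E$ has at most $|E|+1$ outcomes. For a pair, use Gibbs' inequality with $Q_{\varepsilon'}$ instead. Then reveal the variable within its block, which costs at most $L$ for each index $1$.

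On an interval with $i=0$ or $j=0$, reveal $Z$ in the same way, but stop halving at length at most $8$. Consider a resulting interval of length $k\ge2$. By Gibbs' inequality, its pair sums $s$ together cost at most $\ln\Gamma_k+\mathbb E\sum_s\ln(1/\gamma_s)$, where $\Gamma_k$ is the largest coefficient of $(\sum_s\gamma_st^s)^{k/2}$.

The square of this polynomial has coefficients $(1,4,12,24,36,40,32,16,4)/16$. Thus $\Gamma_2=1$, $\Gamma_4=\rho_4$ and $\Gamma_8=4832/256=\rho_4^2\rho_8$. Now reveal each pair using $Q_\varepsilon$, and then the variable.

All charges are nonnegative, and each position lies in one interval of the partition. We may therefore extend the sums to all positions and intervals that satisfy the displayed conditions. ∎

By (U) and dominated convergence, $2/n$ times the expectation of the last sum in the bound on $b$ tends to
$$\sum_{k=4,8,\dots}\frac2kD^{-k}\ln(k+1)\le0.82\,D^{-4}.\tag{4}$$

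### 4.4 Counting Variables

Define $\xi$ on words of length two, symmetrically under reversal, by
$$\xi(00)=\theta,\qquad\xi(01)=\xi(11)=1,\qquad\xi(02)=\sigma,\qquad\xi(12)=\xi(22)=\sigma'.$$
Give a variable with word $x$ the weight
$$f=q^{-\#\{t:x_t=1\}-(2+u)\#\{t:x_t=2\}}\prod_{|E|=2}\xi(x_E)\prod_{|E|\ge4,\ x_E=0}\rho_{|E|}^v .$$
Let $\Xi_k$ be the total weight of the variables of length $k$, and let $\pi_k$ be the share of the all-zero variable. Then $\Xi_2=\Xi$ and $\pi_2\le p$. Joining two halves changes the product of their weights only when both are zero, so
$$\Xi_{2k}=\Xi_k^2\bigl(1+(\rho_{2k}^v-1)\pi_k^2\bigr),\qquad \pi_{2k}\le\rho_{2k}^v\pi_k^2 .$$
It follows that $\frac4n\ln\Xi_n\le2\ln\Xi+R(v,p)$.

Apply Gibbs' inequality with $f$ to $X$ and to $Y$. Add $u$ times the first bound of Claim 4.4 and $v$ times the second. The terms containing $\rho$ cancel. Apart from $2\ln\Xi_n$ and the sum treated in (4), two kinds of contribution to $\Sigma$ remain.

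**Positions.** A position contributes $(2+u)L$ if $z_t=0$, whichever of the types $110$, $200$, $020$ it has. It contributes $(1+v)L$ if $z_t=1$, and $0$ if $z_t=2$. By (U), this gives the second term of (2).

**Pairs.** A pair with words $x,y,z$ contributes
$$-\ln\xi(x)-\ln\xi(y)-u\,\mathbf 1_{z=00}\ln Q_{\varepsilon'}(x)-v\,\mathbf 1_{x=00\text{ or }y=00}\ln\bigl(\gamma_{|z|}Q_\varepsilon(z)\bigr).$$
The table lists all cases, up to reversal and exchanging $x$ with $y$.

| $z$ | $(x,y)$ | contribution |
|---|---|---|
| $00$ | $(11,11)$, $(02,20)$ | $u\ln(1+2\varepsilon')$ |
| $00$ | $(12,10)$ | $u\ln2-\ln\sigma'\le u\ln(1+2\varepsilon')$ |
| $00$ | $(22,00)$ | $v\ln4-\ln(\theta\sigma')\le0$ |
| $01$ | $(21,00)$ | $v\ln4-\ln(\theta\sigma')\le0$ |
| $01$ | $(11,10)$ | $0$ |
| $01$ | $(20,01)$ | $-\ln\sigma\le0$ |
| $02$ | $(10,10)$, $(20,00)$ | $0$ |
| $11$ | $(10,01)$, $(11,00)$ | $0$ |
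| $12$ | $(10,00)$ | $v\ln2-\ln\theta$ |
| $22$ | $(00,00)$ | $v\ln2-2\ln\theta$ |

By (U), the events $z=00$, $z\in\{12,21\}$ and $z=22$ have limiting probabilities $1/D^2$, $2q/D^2$ and $1/D^2$. This gives the third term of (2). Comparing with (3) proves Proposition 4.3. ∎

## 5 Algorithm Framework

We now turn to the construction. A *class* is a finite nonempty set of nonzero zeroing outs of powers of $\mathrm{CW}_q$. We identify tensors that differ by a block-preserving renaming of variables, and we multiply classes member by member.

**Definition 5.1.** A *$Z$-fan of width $M$* is a sum $F=F_1+\dots+F_M$ in which no two pieces share an $X$-block or a $Y$-block.

There is a *$Z$-step* $\mathcal A\to\mathcal B$ with parameters $(M,G,W)$ if the following holds. For every $T\in\mathcal A$ and every $Z$-fan $F$ of width $M$, the tensor $F\otimes T$ zeroes out to a direct sum of $G$ tensors of the form $F_s\otimes F'$. Here $F'$ is a $Z$-fan of $W$ members of $\mathcal B$, and both $s$ and $F'$ may depend on the summand.

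Fans and steps in the directions $X$ and $Y$ are defined symmetrically.

A step $\mathcal A\to\mathcal B$ is also a step $\mathcal A\otimes\mathcal C\to\mathcal B\otimes\mathcal C$. So steps may act on separate tensor factors.

### 5.1 Hashing One Dimension

**Lemma 5.2.** *Let $T=\sum_{(I,J,K)\in\Phi}T_{IJK}$ be a zeroing out of a power of $\mathrm{CW}_q$, with its blocks collected into parts indexed by $I,J,K\in\{0,\dots,4\}^n$. Suppose that $I+J+K$ is constant on $\Phi$, and that each $I$ and each $J$ lies in at most $\Delta$ triples.*

*Let a nonempty set $\Phi^*\subseteq\Phi$ be divided into groups, with $K$ constant on each group. Suppose that it has at most $G$ values of $K$, at most $W$ groups for each $K$, and at most $m$ triples in each group. Then there is a $Z$-step from $T$ with parameters*
$$\bigl(\Delta e^{O(\sqrt n\log n)},\ \lceil\delta G\rceil,\ \lceil\delta W\rceil\bigr),\qquad \delta=\frac{|\Phi^*|}{GWm}\,e^{-O(\sqrt n)},$$
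*whose output pieces are sums of $\lceil\delta m\rceil$ triples from one group.*

*Proof.* We may assume $\Delta\le5^n$. Put $d=\lceil\sqrt n\rceil$ and $Q=\lceil(4\Delta)^{1/d}\rceil$. Let $h$ be a uniformly random $d\times n$ matrix with entries in $\{0,\dots,Q-1\}$.

Call $(I,J,K)$ *isolated* if no other triple of $\Phi$ with the same $I$ or the same $J$ has the same value of $hK$. Each such triple has a different $K$, so it collides with probability at most $Q^{-d}\le1/(4\Delta)$. Fix $h$ for which at least half of $\Phi^*$ is isolated.

The integer vector
$$\bigl(\langle hK,hI\rangle,\ \langle hK,hJ\rangle,\ \langle hK,hK\rangle\bigr)$$
takes $e^{O(\sqrt n)}$ values. Keep the isolated triples of $\Phi^*$ that have its most common value $(c_1,c_2,c_3)$. There are at least $3\delta GWm$ of them, with $\delta$ as in the statement.

Discard the groups with fewer than $\delta m$ kept triples, and then the values of $K$ with fewer than $\delta W$ remaining groups. Each operation loses at most $\delta GWm$ triples, so at least $\delta G$ values of $K$ remain. Trim to exactly the sizes in the statement, and call the resulting set $\Psi$.

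Let $F$ have width $M=(4nQ)^d\le4\Delta(8n)^d$, and index its pieces by $s\in\{0,\dots,4nQ-1\}^d$. An $X$-block of $F\otimes T$ determines a pair $(s,I)$. Keep it if and only if $s=hK$ for some $(I,J,K)\in\Psi$. Treat the $Y$-blocks in the same way. Keep a $Z$-block if and only if its $K$ occurs in $\Psi$.

Suppose that $F_s\otimes T_{IJK}$ survives. The rules for $X$ and $Y$ give $\langle s,hI\rangle=c_1$, $\langle s,hJ\rangle=c_2$ and $\|s\|^2=c_3$. Since $I+J+K$ is constant, they also give $\langle s,h(I+J+K)\rangle=c_1+c_2+c_3$. The rule for $Z$ gives $\|hK\|^2=c_3$. Hence
$$\|hK-s\|^2=c_3-2c_3+c_3=0 .$$
So $hK=s$, and isolation forces $(I,J,K)\in\Psi$. The surviving tensor is therefore
$$\sum_KF_{hK}\otimes\sum_{I,J:\,(I,J,K)\in\Psi}T_{IJK}.$$
The outer sum is direct, again by isolation. For fixed $K$, distinct triples have distinct $I$ and distinct $J$, so the groups form a $Z$-fan. ∎

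We measure steps at the exponential scale. A family of steps with parameters $(M,G,W)$ has *gain* $g$ and *surplus* $\lambda$ if $G\ge e^{gn-o(n)}$ and $W/M\ge e^{\lambda n-o(n)}$.

In every use of Lemma 5.2, up to factors $e^{o(n)}$, we will have $GWm=|\Phi^*|$, $G=e^{gn}$, $m=e^{\mu n}$ and $\Delta=|\Phi^*|/e^{\chi n}$. Here $e^{\chi n}$ is the number of $X$-parts, and also of $Y$-parts. The step then has gain $g$ and surplus
$$\lambda=\chi-g-\mu.\tag{5}$$
We take $n$ divisible enough that all prescribed frequencies give integers.

### 5.2 Recycling the Fans

A *chain* is a sequence of steps $\mathcal S_0\to\dots\to\mathcal S_\ell$ with $\mathcal S_0=\{\mathrm{CW}_q^{\otimes N}\}$, in which all members of $\mathcal S_\ell$ are isomorphic to one $\langle A,B,C\rangle$.

**Lemma 5.3.** *Let a chain have step parameters $(M_i,G_i,W_i)$, and put $G=\prod G_i$. Suppose that $\prod W_i\ge\prod M_i$ over the steps in each direction. Then for every $r$, the tensor $\mathrm{CW}_q^{\otimes(rN+O(1))}$ zeroes out to a direct sum of $\Omega(G^r)$ copies of a matrix multiplication tensor with dimensions at least $A^r,B^r,C^r$. The constants do not depend on $r$.*

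*Proof.* Two steps in the same direction multiply to a step, and their parameters multiply. To see this, regard a fan of width $MM'$ as a fan of $M$ pieces, each a fan of width $M'$. Apply the first step, and then apply the second within each summand. The product of the two output fans is a fan.

For each direction $U$ that occurs, multiply its steps to obtain $\mathcal A_U\to\mathcal B_U$ with $W_U\ge M_U$. Let $\mathcal F_U$ be the set of $U$-fans of $M_U$ members of $\mathcal B_U$. After discarding excess pieces, each tensor in $\mathcal F_U\otimes\mathcal A_U$ zeroes out to a direct sum of $G_U$ tensors in $\mathcal B_U\otimes\mathcal F_U$. Put
$$\mathcal K=\mathcal S_1\otimes\dots\otimes\mathcal S_{\ell-1}\otimes\bigotimes_U\mathcal F_U .$$
Multiplying over $U$ shows that each tensor in $\mathcal K\otimes\mathcal S_0$ zeroes out to a direct sum of $G$ tensors in $\mathcal K\otimes\mathcal S_\ell$.

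Some member of $\mathcal K$ is a zeroing out of a fixed power of $\mathrm{CW}_q$. Indeed, $T_{200}+T_{020}$ is a zeroing out of $\mathrm{CW}_q$, and $(T_{200}+T_{020})^{\otimes j}\otimes T$ is a $Z$-fan of $2^j$ copies of $T$. The other directions are symmetric.

Start from this member and apply the zeroing out $r$ times, each time with a fresh factor $\mathrm{CW}_q^{\otimes N}$. In each of the $G^r$ summands, reduce the remaining factor from $\mathcal K$ to one block triple. These triples have boundedly many shapes, so keep the summands with the most common one. ∎

The gain and surplus of a chain are the sums over its steps. We say that it has dimensions $(a,b,c)$ if $A=e^{an+o(n)}$, and likewise for $B$ and $C$. Suppose that the surplus is positive in each direction used. Taking $n$ large and then $r$ large, Lemma 5.3 realizes the gain and the dimensions by zeroing out.

## 6 The First Power

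In this section we prove Theorem 1.3.

**Construction.** Use the distribution
$$P_{002}=\frac1D,\qquad P_{101}=P_{011}=\frac q{2D},\qquad P_{110}=\frac q{D^2},\qquad P_{200}=P_{020}=\frac1{D^2}.$$
Its marginals are $P_Z=(1,q,1)/D$ and $P_X=P_Y=(\frac12+D^{-2},\frac12-2D^{-2},D^{-2})$. In $\mathrm{CW}_q^{\otimes n}$, keep the blocks with these frequencies. The marginals determine $P$, so all remaining triples have type $P$.

Apply Lemma 5.2 with $\Phi^*=\Phi$. Put two triples in the same group if they have the same $K$ and agree at all positions with $K_t\ne0$. Then $g=H(P_Z)=\ln D-qL/D$ and $\mu=g/D$.

The triples of a group differ only at positions with $K_t=0$. There they are inner products with a common $Z$-variable and disjoint other variables, so they merge. The dimensions are
$$a=c=\frac{qL}{2D},\qquad b=\frac{qL}{D^2}+\mu=\frac{\ln D}D .$$
Thus $g+2a=\ln D$, and $b/a$ is the claimed value.

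By (5), the surplus is $H(P_X)-(1+1/D)H(P_Z)$. For $q=8$ it exceeds $0.741-0.703>0$. For $q\ge9$, the first term is at least $H(0.51,0.49)>0.69$. The second is below $0.655$ at $q=9$ and decreases with $q$. So the surplus is positive for all $q\ge8$.

**Optimality.** Suppose that zeroing out proves $\alpha\ge\kappa$, and put $m=\min\{A,B^{1/\kappa},C\}$. The direct sum has $tAC$ $Z$-variables, so
$$D^{N-o(N)}\le tm^2\le tAC\le D^N .$$
Hence $m^2\ge AC\cdot D^{-o(N)}$. By a Chernoff bound, some used variable $z$ has $N/D+o(N)$ indices $0$ and $qN/D+o(N)$ indices $1$. A block triple is connected, so it lies in one summand. The summand of $z$ therefore contains the whole block of $z$, and $AC\ge q^{qN/D-o(N)}$.

The next argument is a local form of the analysis of merging in [AFL15]. Consider a position where $z$ has index $1$. Suppose that one surviving term through $z$ has type $101$ there, and another has type $011$. Change $z$ at that position to another variable $z'$ of the same block.

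Both block triples survive in full. So $z$ and $z'$ occur with a common $Y$-variable, and also with a common $X$-variable. In $\langle A,B,C\rangle$ this forces $z=z'$, a contradiction.

Thus the $B$ terms through $z$ differ only at positions where $z$ has index $0$, and $B\le D^{N/D+o(N)}$. Now $B\ge m^\kappa$ gives $\kappa\le2\ln D/(qL)$. ∎

## 7 The Second Power

Let $P$ be a rational distribution on the triples with $i+j+k=4$. Assume that $P_{ijk}=s_is_jt_k$ for some nonnegative numbers $s_i,t_k$, and that $0<P_{301}<P_{211}$. Let $\beta\in(0,1)$ be rational. Define:

- $\eta(\beta)=H(\beta/2,1-\beta,\beta/2)$, $L_1=\ln(2q)$ and $L_2=\ln(q^2+2)$;
- $r=P_Z(1)$, $p=2P_{301}/r$ and $d=P_{112}+2P_{211}$;
- $\mu_k=P_Z(k)\,H(i\mid k)$, where the entropy is conditioned on the given value $k$;
- $\lambda_0=H(P_X)-H(P_Z)-\mu_0$ and $b_0=\mu_0+2P_{310}L_1+P_{220}L_2$.

**Proposition 7.1.** *There are two chains starting from $\mathrm{CW}_q^{\otimes2n}$. Chain I has*
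$$\begin{aligned}g&=H(P_Z)+d\,\eta(\beta),\qquad \lambda=\lambda_0+d(\ln2-\eta(\beta)),\\a+b+c&=b_0+2(P_{301}+P_{103})L_1+2P_{202}L_2+d(2-\beta)L .\end{aligned}$$
*Chain II uses only $Z$-steps and has*
$$\begin{aligned}g&=H(P_Z)+r\ln2+P_{112}\,\eta(\beta),\\\lambda&=\lambda_0+P_{112}(\ln2-\eta(\beta))+P_{211}\,\eta\bigl(\tfrac p{1-p}\bigr)-\tfrac r2\ln2-r\,\eta(2p),\\a=c&=\tfrac r2L+P_{112}(1-\beta)L+P_{202}L_2+P_{103}L_1,\\b&=b_0+r\bigl(\eta(2p)+(1-2p)L\bigr)+P_{112}\,\beta L .\end{aligned}$$

We build both chains from three kinds of step.

### 7.1 Global Stage

Collect the blocks into parts according to their sequences $I,J,K$ of pair sums. Keep the parts with frequencies $P_X,P_Y,P_Z$, and let $\Phi^*$ consist of the triples of type $P$.

If $P'$ has the same marginals as $P$, the product form gives
$$H(P')\le-\sum P'_{ijk}\ln P_{ijk}=H(P).$$
So $|\Phi|\le|\Phi^*|e^{o(n)}$. By symmetry, all $X$-parts and $Y$-parts lie in equally many triples.

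Put $k_0=0$ for Chain I and $k_0=1$ for Chain II. Group the triples that have the same $K$ and agree at all pairs with $K_t>k_0$. By (5), Lemma 5.2 gives gain $H(P_Z)$. The surplus is $\lambda_0$ in Chain I and $\lambda_0-\mu_1$ in Chain II.

Each output piece has the form
$$S\otimes\bigotimes_{k>k_0}T_{ijk}^{\otimes P_{ijk}n}.$$
Here $S$ lives on the pairs with $K_t\le k_0$. It is the sum of an $e^{-o(n)}$ fraction of the triples of the prescribed type over one fixed $K$. In Chain I, $S$ is an inner product of length $e^{b_0n+o(n)}$.

### 7.2 Constituent Stage

**The factor $T_{112}$.** Its block triples are
$$(10,10,02),\quad(01,01,20),\quad(10,01,11),\quad(01,10,11).$$
Give them the frequencies $\frac\beta2,\frac\beta2,\frac{1-\beta}2,\frac{1-\beta}2$, and keep the blocks with the induced marginals. These marginals determine the joint frequencies.

Apply Lemma 5.2 with groups of size one. Per copy of $T_{112}$, we get gain $\eta(\beta)$, surplus $\ln2-\eta(\beta)$, and dimensions $((1-\beta)L,\beta L,(1-\beta)L)$.

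Chain I applies this step to $T_{112}$, and its rotations to $T_{211}$ and $T_{121}$. All other factors are already matrix products. Adding the contributions gives the formulas for Chain I.

**The factor $S$ in Chain II.** On a pair with $K_t=1$, prescribe a distribution on block triples by three independent choices.

1. The position where $z$ has index $1$ is uniform.
2. That position has type $101$ or $011$, uniformly.
3. The other position has type $200$, $110$ or $020$, with probabilities $p$, $1-2p$, $p$.

This gives $T_{301},T_{211},T_{121},T_{031}$ the probabilities $\frac p2,\frac{1-p}2,\frac{1-p}2,\frac p2$, in agreement with $P$.

Since $K$ is fixed, each $X$-block or $Y$-block determines the constituent tensor on every pair. Keep the block only if its words have the prescribed frequencies on each of these four constituent tensors. On each of them, the $X$- and $Y$-frequencies determine the joint frequencies. So all surviving triples have the prescribed type.

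Now index the parts by pair sums where $K_t=0$, and by full index words where $K_t=1$. All $X$-parts and $Y$-parts lie in equally many triples. There are $e^{(\mu_0+\mu_1)n-o(n)}$ sequences of pair sums in $S$. Given these, the word of $X$ has entropy $\ln2$ on $T_{301}$ and $T_{121}$, and entropy $\eta(\frac p{1-p})$ on $T_{211}$. Therefore
$$\chi=\mu_0+\mu_1+\tfrac r2\ln2+P_{211}\,\eta\bigl(\tfrac p{1-p}\bigr).$$

Group the triples that have the same $Z$-block and agree at all positions where that block has index $1$. The three choices above show that we may take $G=W=2^{rn}$ and $m=e^{\mu n}$, with $\mu=\mu_0+r\,\eta(2p)$. They also show that the number of triples is $GWm\,e^{-o(n)}$.

Lemma 5.2 gives gain $r\ln2$. By (5), the surplus is
$$\mu_1+P_{211}\,\eta\bigl(\tfrac p{1-p}\bigr)-\tfrac r2\ln2-r\,\eta(2p).$$
The triples of a group differ only where the $Z$-index vanishes, so they merge as in Section 6. The dimensions are
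$$\Bigl(\tfrac r2L,\ \ b_0+r\,\eta(2p)+r(1-2p)L,\ \ \tfrac r2L\Bigr).$$
Chain II consists of the global step, this step, and the step for $T_{112}$. Adding their contributions and the remaining matrix products proves Proposition 7.1. ∎

## 8 Numerical Results

All numbers below are evaluations of the displayed formulas at explicit parameters. We do not claim that the parameters are optimal.

### 8.1 Proof of Theorem 1.1

For $q\ge2$, use the following parameters in Proposition 4.3.

| $q$ | $u$ | $v$ | $\varepsilon$ | $\varepsilon'$ | $\sigma$ | $\sigma'$ |
|---|---|---|---|---|---|---|
| $2,3,4$ | $1$ | $1/2$ | $1/9$ | $1/9$ | $3$ | $1.81$ |
| $\ge5$ | $2$ | $1/3$ | $1/216$ | $1/6$ | $6$ | $2.25$ |

The next table lists the five terms on the right of (2), rounded up, and the left side, rounded down. In each row $p_{16}<0.002$, and the terms of $R$ with $k\ge16$ total less than $10^{-5}$.

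| $q$ | $p$ | 1st | 2nd | 3rd | 4th | 5th | right side | left side |
|---|---|---|---|---|---|---|---|---|
| 2 | 0.208 | 3.3491 | 2.0795 | 0.0833 | 0.0267 | 0.0033 | 5.5419 | 5.5437 |
| 3 | 0.260 | 2.9923 | 3.2959 | 0.0730 | 0.0431 | 0.0014 | 6.4057 | 6.4361 |
| 4 | 0.260 | 2.8969 | 4.1589 | 0.0644 | 0.0431 | 0.0007 | 7.1640 | 7.1652 |
| 5 | 0.251 | 2.7873 | 4.9050 | 0.0629 | 0.0240 | 0.0007 | 7.7799 | 7.7810 |

Each row contradicts (2).

For $q\ge6$, the choice $p=0.251>\theta/(3+\theta)$ remains valid. The second term is at most $3\ln q$. The other four do not increase with $q$, so they total at most $2.875$. But
$$\bigl(4-\tfrac1{750}\bigr)\ln(q+2)-3\ln q$$
exceeds $2.93$ at $q=6$ and $q=7$, and increases afterwards. This contradicts (2).

For $q=1$, use (3) with $u=4$ and $v=0$. Apply Gibbs' inequality with the weight $2^{-\sum_tx_t}$. By (U), the mean of $x_t+y_t=2-z_t$ tends to $1$, so
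$$H(X)+H(Y)\le n\ln(49/8)+o(n).$$
Claim 4.4 with $\varepsilon'=1$ and (4) give $2b/n\le(\ln3)/9+0.82/81+o(1)$. Thus $2\Sigma/n\le4.16+o(1)$, whereas (3) requires at least $4.39-o(1)$.

The statement about [VXXZ24] follows from Lemma 4.2. ∎

### 8.2 Proof of Theorem 1.2

We use two distributions. Each row lists $P_{ijk}$ in decreasing order of $i$.

| | $64P$, for $q=6$ | $1000P$, for $q=5$ |
|---|---|---|
| $k=0$ | $(1,10,35,10,1)/57$ | $1,20,100,20,1$ |
| $k=1$ | $(3,21,21,3)/4$ | $20,200,200,20$ |
| $k=2$ | $9.5,\ 19,\ 9.5$ | $97,194,97$ |
| $k=3$ | $6,6$ | $15,15$ |
| $k=4$ | $1$ | $0$ |

They have the required product form, with $s=(1,1,\frac12,\frac1{14},\frac1{140})$ and $s=(1,1,\frac12,\frac1{20},\frac1{400})$ respectively.

**The dual exponent.** Take $q=6$, $\beta=1/19$ and Chain II, so that $p=1/8$. We have
$$\begin{aligned}64g&=64\ln64-24\ln12-38\ln38+12\ln2+19\,\eta(1/19),\\64a&=24\ln6+9.5\ln38+6\ln12 .\end{aligned}$$
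Since $19\,\eta(1/19)=19\ln38-36\ln6$, the identity $g+2a=2\ln8$ holds exactly. Moreover $64a<92.469$, and
$$64b=64b_0+12\ln8+\ln6>4.157+24.953+1.791=30.901 .$$
Hence $b>0.334\,a$. Term by term, with $\lambda_0$ split into $H(P_X)-H(P_Z)$ and $-\mu_0$,
$$64\lambda\approx2.930-1.052+8.559+2.673-4.159-8.827=0.124,$$
with total rounding error at most $0.003$. The surplus is positive, so zeroing out proves $\alpha\ge0.334$.

**The square exponent.** Take $q=5$ and $\beta=0.03$, so that $p=1/11$. The following values are accurate to within $10^{-5}$:
$$H(P_X)=1.13380,\quad H(P_Z)=1.11094,\quad\mu_0=0.12338,$$
$$\eta(0.03)=0.15554,\quad\eta(1/10)=0.39440,\quad\eta(2/11)=0.60017.$$
Proposition 7.1 gives, to the same accuracy:

| | $g$ | $\lambda$ | $a+b+c$ |
|---|---|---|---|
| Chain I | 1.20333 | 0.21881 | 3.22897 |
| Chain II | 1.44610 | −0.33392 | 3.42026 |

Run Chain I on a $0.605$ fraction of the pairs and Chain II on the rest. The combined chain has
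$$g>1.2992,\qquad\lambda>0.0004,\qquad V:=a+b+c>3.3045 .$$
Now run its three cyclic rotations on three factors $\mathrm{CW}_5^{\otimes2n}$. Each direction then has surplus $\lambda>0$, the gain is $3g$, and the dimensions are $(V,V,V)$. Finally,
$$3g+2.354\,V>11.676>6\ln7 .$$
By Lemma 5.3, zeroing out proves $\omega\le2.354$. ∎

## References

- **[ABZ26]** A. Amanov, M. van den Berg, J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054.
- **[ADV+25]** J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.
- **[AFL15]** A. Ambainis, Y. Filmus, F. Le Gall. Fast matrix multiplication: limitations of the laser method. arXiv:1411.5414; STOC 2015.
- **[Beh46]** F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.
- **[Bek24]** A. Beker. Improved bounds for skew corner-free sets. Preprint, 2024.
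- **[CE79]** T. Cover, A. El Gamal. Capacity theorems for the relay channel. IEEE Trans. Inform. Theory, 1979.
- **[CLLZ20]** M. Christandl, F. Le Gall, V. Lysikov, J. Zuiddam. Barriers for rectangular matrix multiplication. arXiv:2003.03019.
- **[Cop97]** D. Coppersmith. Rectangular matrix multiplication revisited. J. Complexity, 1997.
- **[CW90]** D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. J. Symbolic Comput., 1990.
- **[DEK+26]** E. Dupont et al. Improving the matrix multiplication exponent with modern optimization and AlphaEvolve. arXiv:2608.16884.
- **[DWZ23]** R. Duan, H. Wu, R. Zhou. Faster matrix multiplication via asymmetric hashing. FOCS 2023.
- **[LG12]** F. Le Gall. Faster algorithms for rectangular matrix multiplication. FOCS 2012.
- **[LU18]** F. Le Gall, F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. SODA 2018.
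- **[Ope26a]** OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
- **[Ope26b]** OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, github.com/openai/math, 2026.
- **[Sch81]** A. Schönhage. Partial and total matrix multiplication. SIAM J. Comput., 1981.
- **[Uzn26]** P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.
- **[VXXZ24]** V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. New bounds for matrix multiplication: from alpha to omega. SODA 2024.
- **[Zad26]** R. Zadeh. A faster matrix multiplication algorithm through structured optimization. arXiv:2610.10593.
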